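\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Computational universality of the low-storage multitasking network at dilution below $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multitasking associative network at low storage, with $P$ independent patterns, a fraction $d$ of blank entries and synchronous updating. For every $0\le d<1/3$, its noiseless overlap dynamics contains a scaled copy of any network of correlated binary patterns whose symmetric law is sampled by a Boolean circuit. The number $P$ is polynomial in the size of the circuit and in the number of bits of precision. The copy is faithful wherever the fields of the copied network stay away from zero, and it survives noise that is exponentially small in $P$. Two lower bounds follow at zero noise, for overlaps resolved on the scale $2^{-O(P)}$. For rational $0<d<1/3$, it is NP-hard to decide whether a stable state has its overlaps in prescribed intervals. For rational $0\le d<1/3$, which includes the standard Hopfield model, predicting the state reached from a given cue is PSPACE-complete. Relaxation can take $2^{P^c}$ steps, with $c>0$.
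\end{abstract}

\section{Introduction}

Since Amit, Gutfreund and Sompolinsky \cite{AGS} analyzed the Hopfield model \cite{Hop} with a finite number $P$ of random patterns, low storage has been the tractable end of the theory of associative networks. The disorder averages out, and the $N$ neurons are replaced by $P$ explicit equations for the overlaps.

The multitasking network \cite{PRL} keeps this simplicity while letting each pattern entry be blank with probability $d$. The neurons left free by one pattern can then retrieve another. Agliari, Barra, Galluzzi and Isopi \cite{ABGI} set out to catalog its stable states. They described pure, symmetric and parallel states, the last being stable up to a dilution that tends to $1/2$ as $P$ grows. They also introduced a \emph{hybrid} state, in which a second rule decides the neurons left tied by a first one. Later work treats the dynamics \cite{BA}, learning from examples \cite{AABR} and three-state neurons \cite{AABC}. For undiluted patterns, spurious states can be exponentially many in $P$ \cite{BR}, and Gayrard \cite{Gay} has constructed explicit families by nested tie-breaking. The same fixed-point condition occurs in the theory of Boolean functions \cite{WS}. Convergence from the vicinity of a stored pattern is known to be fast \cite{KP}.

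A separate line of work concerns networks whose couplings can be chosen at will. There, counting stable states is hard \cite{FO}, transients can be exponentially long \cite{GO}, and polynomial-space computations can be simulated \cite{Orp,SO}. The related $k$-means iteration is PSPACE-complete on designed data \cite{RW}. These proofs write the instance into the couplings or the data. They do not apply to the equations of \cite{ABGI}, which at zero noise and fixed $d$ have no parameter other than $P$.

Here we show that these equations are nevertheless universal for $d<1/3$. The whole instance is written into the state of the network. The construction uses two objects from \cite{ABGI}: the hybrid rule, which we iterate, and the parallel state at dilution $1/2$, which responds almost linearly to a small field. The outcome is a limit on how far the catalog can be extended, since a complete one would include those of networks with arbitrary circuit-generated correlations. To our knowledge, no such simulation, and neither of the resulting hardness statements, was known for independent patterns at low storage.

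Section 2 recalls the model and states the results. Section 3 builds the copy. Section 4 studies its stability and derives the lower bounds. Section 5 discusses their scope.

\section{The multitasking associative network}

The entries $\xi_i^\mu$, with $i\le N$ and $\mu\le P$, are independent. Each equals $0$ with probability $d$ and $\pm1$ with probability $(1-d)/2$. The couplings are $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$ for $i\ne j$. All neurons $\sigma_i=\pm1$ are updated simultaneously, and at zero noise each takes the sign of its field $\sum_{j\ne i}J_{ij}\sigma_j$.

Let $\xi\in\{-1,0,1\}^P$ be the vector of entries at one site. As $N\to\infty$ at noise level $T$, the overlaps $m_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$ evolve by the map $\Phi_T$ and have free energy $f_T$, where
\[
\Phi_T(m)=\E\Big[\xi\tanh\frac{m\cdot\xi}{T}\Big],\qquad
f_T(m)=\frac{|m|^2}{2}-T\,\E\ln 2\cosh\frac{m\cdot\xi}{T}.
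\]
At $T=0$ these become
\[
F(m)=\Phi_0(m)=\E[\xi\sgn(m\cdot\xi)],\qquad f_0(m)=\frac{|m|^2}{2}-\E|m\cdot\xi|,
\]
with $\sgn0=0$. The self-consistency equations are $m=\Phi_T(m)$. We call a solution \emph{stable} if it is a local minimum of $f_T$. The parallel state has overlaps $m_\mu=(1-d)d^{\mu-1}$.

The function $|m|^2/2-f_T(m)$ is convex with subgradient $\Phi_T(m)$. Hence
\begin{equation}\label{descent}
f_T(\Phi_T(m))\le f_T(m)-\tfrac12|\Phi_T(m)-m|^2 .
\end{equation}
Since $F$ takes finitely many values, every noiseless orbit $m(t+1)=F(m(t))$ reaches a fixed point $m(\infty)$. We call $m(0)$ the \emph{cue}; it is presented through the fields $m(0)\cdot\xi_i$.

\subsection{Correlated patterns inside independent ones}

A \emph{source} is a random vector $X$ with entries in $\{-1,0,1\}$ and the same law as $-X$. Its overlap map is $F_X(u)=\E[X\sgn(u\cdot X)]$.

A \emph{target} is a source $Y\in\{\pm1\}^n$ produced from fair bits by a circuit of binary AND gates and negations. Its \emph{size} is the total number of inputs, AND gates and outputs. Thus $F_Y$ describes a network with $n$ correlated patterns. A point $u\in[-1,1]^n$ is \emph{$\kappa$-regular} if $|u\cdot Y|\ge2^{-\kappa}$ almost surely.

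\begin{theorem}\label{main}
Fix $0\le d<1/3$. There is $C=C(d)$ with the following property. For every target $Y$ of size $s$, every integer $\kappa\ge1$ and every $P\ge C(s+\kappa)^3$, there are an affine map $\Theta:\R^n\to\R^P$ and a number $\rho\in[2^{-CP},1]$ such that:
\begin{itemize}
\item[(i)] For each $\mu\le n$, some coordinate of $\Theta(u)$ equals a constant plus $\Lambda u_\mu$, where $\Lambda=8P2^\kappa\rho$.
\item[(ii)] If $u$ is $\kappa$-regular and $\|m-\Theta(u)\|_\infty\le3\rho$, then
\[
\|F(m)-\Theta(F_Y(u))\|_\infty\le\rho .
\]
\end{itemize}
If $d>0$, then in addition:
\begin{itemize}
\item[(iii)] The first $\lfloor P/2\rfloor$ coordinates of $\Theta(u)$ are those of the parallel state.
\item[(iv)] Let $\mathcal B$ be the smallest product of intervals containing $\Theta([-1,1]^n)$, enlarged by $2\rho$ on every side. If $m\in\mathcal B$ and $F(m)=m$, then $\|m-\Theta(u)\|_\infty\le6\rho$ for some $u=\E[Y\sigma(Y)]$, where $|\sigma|\le1$ and $\sigma(Y)=\sgn(u\cdot Y)$ whenever $|u\cdot Y|\ge2^{-\kappa}$.
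\end{itemize}
For rational $d$, the map $\Theta$ and the number $\rho$ are rational and computable from the circuit in time polynomial in $P$.
\end{theorem}

By (ii), every orbit of $F_Y$ made of $\kappa$-regular points is reproduced step by step. By (i), it can be read off the overlaps. We draw two consequences.

\begin{theorem}\label{np}
Fix a rational $0<d<1/3$. Given rational intervals $I_1,\dots,I_P$, it is NP-hard to decide whether $I_1\times\dots\times I_P$ contains a stable solution of $m=F(m)$. The same holds without the word ``stable''.
\end{theorem}

\begin{theorem}\label{pspace}
Fix $0\le d<1/3$.
\begin{itemize}
\item[(a)] If $d$ is rational, the following problem is PSPACE-complete: given $m(0)\in\mathbb Q^P$, an index $\mu$ and a rational $q$, decide whether $m_\mu(\infty)>q$.
\item[(b)] For all large $P$, some cue needs at least $2^{P^c}$ steps to reach its fixed point, where $c>0$ is an absolute constant. For rational $d$, no cue needs more than $2^{O(P)}$ steps.
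\end{itemize}
\end{theorem}

\section{The emergence of nested hybrid states}

The neurons left tied by a state form a smaller network, whose patterns have a conditional law. We use ties first to turn diluted entries into almost fair signs, and then to force these signs to obey a circuit.

\subsection{The hybrid rule}

Let $X,X'$ be sources in $\R^P$. We write $(X,A)\leadsto(X',A')$ if there are $v\in\R^P$ and a \emph{scale} $\pi>0$ such that
\begin{equation}\label{red}
\|v+\pi a\|_1<A,\qquad F_X(v+\pi a)=v+\pi F_{X'}(a)
\quad\text{whenever }\|a\|_1<A'.
\end{equation}
We say that the \emph{radius} passes from $A$ to $A'$. This relation is transitive, with the scales multiplying, and it remains true if $A$ is increased. The next lemma is the general form of the tie-breaking in \cite{ABGI,Gay}.

\begin{lemma}\label{tie}
Suppose that $F_X(v)=v$, that $\pi=\Pr(v\cdot X=0)>0$, and that $|v\cdot X|\ge\pi A'$ whenever $v\cdot X\ne0$. Let $X'$ be $X$ conditioned on $v\cdot X=0$. Then \eqref{red} holds with $A=\|v\|_1+\pi A'$.
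\end{lemma}

\begin{proof}
On $\{v\cdot X\neq0\}$ we have $\pi|a\cdot X|<|v\cdot X|$. The sign of the field is unchanged there, so this event contributes $F_X(v)=v$. On its complement the sign is $\sgn(a\cdot X)$, which contributes $\pi F_{X'}(a)$.
\end{proof}

\subsection{Removing the blanks}

Let $0<d<1/3$, so that $\chi=2d/(1-d)<1$. Define $d_j$ by
\[
\frac{2d_j}{1-d_j}=\chi^{2^j}.
\]
A \emph{block of order $j$} is a single entry of dilution $d_j$, repeated on $r=2^j$ coordinates. Initially $\xi$ consists of $P$ independent blocks of order $0$. Lemma \ref{tie} gives two operations on independent blocks that are also independent of the remaining coordinates. Write $\delta=d_j$.

\emph{Blanking.} Put $v=1-\delta$ on one block and $v=0$ elsewhere. Then $F_X(v)=v$ and $\pi=\delta$, and a nonzero field has modulus $r(1-\delta)$. The block becomes zero, and the radius passes
\begin{equation}\label{blank}
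\text{from }r\,[1+\delta(\ell-1)]\text{ to }r\ell,
\qquad\text{for any }0<\ell\le(1-\delta)/\delta .
\end{equation}

\emph{Merging.} Take two blocks with values $\eta,\eta'$. Put $v=(1-\delta^2)/2$ on the first and $v=-(1-\delta^2)/2$ on the second. Then $F_X(v)=v$, because $\E[\eta\sgn(\eta-\eta')]=(1-\delta^2)/2$. The tie event is $\eta=\eta'$. Conditioning on it squares the ratio $\Pr(\eta=0)/\Pr(\eta=1)$, so it produces one block of order $j+1$. Since $\delta\le1/3$,
\[
\pi=\delta^2+\frac{(1-\delta)^2}{2}\le\frac{1-\delta}{2}.
\]
A nonzero field therefore has modulus at least $r(1-\delta^2)/2\ge\pi r(1+\delta)$. Also $\|v\|_1+\pi r(1+\delta)\le3r/2$. So the radius can pass from $2r$ to $r(1+\delta)$.

\begin{lemma}\label{purify}
Let $0<d<1/3$. There is $C_0(d)$ such that, if $j\ge2$, $d_j\le1/4$, $p\ge1$ and $P\ge C_03^jp$, then
\[
(\xi,2)\leadsto(X,3\cdot2^j).
\]
Here $X$ consists of $p$ blocks of order $j$ and one block of order $j-2$, all independent, together with zero coordinates. The scale is at least $d^P$. The first $\lfloor P/2\rfloor$ coordinates of $X$ vanish, and those of $v$ agree with the parallel state.
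\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1/2]$ with $2(1+\gamma)\le(1-d)/d$, and an integer $k$ with $3^k\gamma\ge1$. Suppose that we hold blocks of order $i$, of length $r=2^i$, and that the radius is $2r$.

A merging, followed by a blanking with $\ell=2$, turns three blocks of order $i$ into one of order $i+1$ and restores the radius $2r$. Repeat this as often as needed.

Next blank one block of order $i$ with $\ell=2(1+\gamma)\le3$. By \eqref{blank}, the radius passes from $2r$ to $2r(1+\gamma)$. Blanking a block of order $i+1$ takes a radius $2r(1+g)$ to $2r(1+\min\{3g,1\})$. After $k$ such blankings the radius is $4r$, as required to start order $i+1$.

At order $j-2$ we set one block aside. At order $j$ we blank one extra block with $\ell=3$. The numbers $n_i$ of blocks needed thus satisfy $n_j=p+1$ and $n_i\le3(n_{i+1}+k)+2$. This gives $n_0\le3^j(p+2k+2)\le P/2$ for a suitable $C_0$.

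The $P-n_0$ unused patterns are blanked at the very beginning, with $\ell=2$. They receive the overlaps $(1-d)d^{\mu-1}$. Finally, the total scale is the probability that all the ties occur. This event contains $\{\xi=0\}$, so its probability is at least $d^P$.
\end{proof}

\subsection{A circuit as a linear form}

We encode gates in the digits of one number, as in the classical reductions to subset sum \cite{Karp}. Intermediate wires are hidden by a random sign, a simple case of the masking used in cryptography \cite{ISW}.

An \emph{adder} reads three earlier $\pm1$ wires $\ell_1,\ell_2,\ell_3$, possibly negated, and has two new wires $\zeta',\zeta''$. Its residual is
\[
\tfrac12(\ell_1+\ell_2+\ell_3-\zeta'-2\zeta'')\in\{-3,\dots,3\}.
\]
The residual vanishes exactly when $\zeta'$ is the product of the three inputs and $\zeta''$ is their majority. In that case we call the adder \emph{correct}.

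Take a target of size $s$, with $+1$ standing for ``true''. Introduce input wires $\omega,\omega',\omega_1,\omega_2,\dots$, and regard the products $\omega\omega_i$ as the fair bits fed to its circuit. Represent each value of the circuit by $\omega$ times that value. An AND of two wires is then the majority output of an adder whose third input is $-\omega$. When the adders are correct, we obtain wires $c_\mu=\omega Y^0_\mu$, possibly after negation, where $Y^0$ has the law of the target. Put $Y=\omega'Y^0$, which has the same law.

For each $\mu\le n$ add four \emph{output adders}, with inputs $(e\omega',e'\omega,ee'c_\mu)$ for $e,e'=\pm1$. When correct, they have outputs
\begin{equation}\label{out}
\zeta'=Y_\mu,\qquad \zeta''=\tfrac12(e\omega'+e'\omega+ee'c_\mu-Y_\mu).
\end{equation}
We call all wires other than these $8n$ outputs \emph{hidden}. For $u\in\R^n$, let $\iota u$ equal $u_\mu$ on the four wires $\zeta'$ of index $\mu$, equal $-u_\mu/2$ on the four wires $\zeta''$, and vanish on hidden wires. Thus $\|\iota u\|_1=6\|u\|_1$.

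There are at most $10s$ wires and $B/2$ adders, with $B\le8s$. Number the residuals $R_0,R_1,\dots$ in order of evaluation and set
\[
R=\sum_g4^gR_g=w\cdot\zeta ,
\]
where $\zeta$ is the vector of all wires. The form $R$ is integer valued, and $\|w\|_1\le3\sum_g4^g<2^B$.

\begin{lemma}\label{circuit}
Let all wires be independent fair signs. Then $\Pr(2^k\text{ divides }R)=2^{-k}$ for $0\le k\le B$. Conditionally on $2^B$ dividing $R$, all adders are correct, $Y$ has the law of the target, and
\begin{equation}\label{mask}
\E[\zeta\mid Y]=\iota Y,\qquad (\iota u)\cdot\zeta=5\,u\cdot Y .
\end{equation}
\end{lemma}

\begin{proof}
Since $|R_g|\le3$, induction shows that $4^g$ divides $R$ exactly when $R_0=\dots=R_{g-1}=0$. Given the earlier wires, $R_g$ is uniform modulo $4$. This proves the first claim.

Each assignment of the input wires has exactly one correct completion, so the inputs remain fair and independent after conditioning. Every hidden wire except $\omega'$ is then $\omega$ times a function of the products $\omega\omega_i$. The sign $\omega$ is independent of these products and of $\omega'$, so such a wire has mean zero given $Y$. The same holds for $\omega'$, because $Y^0$ is symmetric. Now \eqref{out} gives the first identity in \eqref{mask}. The second holds because the four wires $\zeta''$ of index $\mu$ sum to $-2Y_\mu$.
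\end{proof}

\subsection{The critical parallel state}

We now make the network impose the conditioning of Lemma \ref{circuit}. Let $K\ge B$ and $M=2^K$. Besides the wires, take independent fair signs $\alpha_k,\alpha'_k$ for $0\le k<K$. The variables $t_k=(\alpha_k+\alpha'_k)/2$ are pattern entries of dilution $1/2$, and $\sum_k2^kt_k$ is proportional to the field of their parallel state. Define
\[
H=\sum_{k<K}2^kt_k+R,\qquad \Omega=\{H\equiv0\bmod M\}.
\]
Let $X^\circ$ consist of all these fair signs, wires included, each repeated $r$ times, followed by an arbitrary independent source $Z$. If a vector $v$ is indexed by the signs, $\hat v$ denotes its $r$-fold repetition, padded with zeros.

Let $v_1$ equal $2^k/M$ on $\alpha_k$ and $\alpha'_k$, and $2w/M$ on the wires. Let $v_2$ equal $2^{-k-1}$ on $\alpha_k$ and $\alpha_k'$ for $k<B$, and zero elsewhere. Thus $v_2$ is again a parallel state, with the hierarchy reversed. Put $m^\circ=\hat v_1+\hat v_2/M$.

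\begin{lemma}\label{core}
Let $X'$ be $X^\circ$ conditioned on $\Omega$ and on $2^B$ dividing $R$. Under this law the wires have the conditional law of Lemma \ref{circuit}, each $\alpha_k$ and each $\alpha'_k$ is a fair sign independent of the wires, and $Z$ is still independent of the rest. If $\|b\|_1<2r$, then
\[
\Big\|F_{X^\circ}\Big(m^\circ+\frac{b}{2^BM}\Big)-m^\circ-\frac{F_{X'}(b)}{2^BM}\Big\|_\infty\le\frac{3\cdot4^B}{M^2}.
\]
\end{lemma}

\begin{proof}
The field is
\[
\frac rM\Big[2H+\sum_{k<B}2^{-k}t_k+2^{-B}\,\frac{b\cdot X^\circ}{r}\Big].
\]
Let $\tau$ be the first nonzero term of $t_0,\dots,t_{B-1}$, or $0$ if there is none. The middle sum has modulus at most $2-2^{1-B}$. If $\tau\ne0$, it has sign $\tau$ and modulus at least $2^{1-B}$. The last term has modulus less than $2^{1-B}$. The sign of the field is therefore
\begin{equation}\label{sign}
\sgn H+\one_{H=0}\big[\tau+\one_{\tau=0}\sgn(b\cdot X^\circ)\big].
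\end{equation}

Write $H=U-U'+R$, where
\[
U=\sum_k2^k\frac{1+\alpha_k}{2},\qquad U'=\sum_k2^k\frac{1-\alpha'_k}{2}
\]
are independent and uniform on $\{0,\dots,M-1\}$. If $U'-R$ lies in this range, the average of $\sgn H$ over $U$ is
\[
\frac{M-1-2(U'-R)}{M}=\frac1M\Big(\sum_k2^k\alpha'_k+2R\Big).
\]
The exceptional event has probability at most $2^B/M$, and on it this formula errs by at most $2^{B+1}/M$. The signs are orthonormal. Hence $\E[X^\circ\sgn H]$ is within $2\cdot4^B/M^2$ of $\hat v_1$ in every coordinate other than those of the $\alpha_k$. Exchanging $\alpha$ and $\alpha'$ gives the same bound for those coordinates.

In the second term of \eqref{sign}, replace $\{H=0\}$ by $\Omega$. Given the wires, exactly $|R|$ pairs $(U,U')$ have $H=\pm M$. The replacement thus costs at most $2^B/M^2$ in each coordinate.

We have $\Pr(\Omega)=1/M$. Conditionally on $\Omega$, the pair $(\zeta,U)$ is uniform, so is $(\zeta,U')$, and $U'\equiv U+R\bmod M$. This proves the assertions about the law of $X'$.

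Still on $\Omega$, suppose that $R$ is an odd multiple of $2^k$ with $k<B$. By Lemma \ref{circuit}, this has probability $2^{-k-1}$. The lowest binary digit in which $U$ and $U'$ differ is then digit $k$, so $\tau=\alpha_k=\alpha'_k$. If instead $2^B$ divides $R$, then $\tau=0$. Using the uniformity of $(\zeta,U)$ and of $(\zeta,U')$, we get exactly
\[
\E[X^\circ\tau\mid\Omega]=\hat v_2,\qquad
\E[X^\circ\one_{\tau=0}\sgn(b\cdot X^\circ)\mid\Omega]=2^{-B}F_{X'}(b).
\]
Adding the contributions proves the lemma.
\end{proof}

\subsection{The copy for $0<d<1/3$}

Set $\epsilon=2^{-\kappa}/(8P)$. Let $r=2^j$ be the largest power of two not exceeding $P^{1/3}$, and put $\theta=d_{j-2}$. Choose $M=2^K$ with $\theta^{-2}\le M<2\theta^{-2}$. The number $\log(1/\theta)$ lies between two positive multiples of $P^{1/3}$, depending only on $d$. Since $B\le8s$ and $s+\kappa\le(P/C)^{1/3}$, a large $C$ ensures
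\begin{equation}\label{small}
168\,P\,8^B\theta\le\epsilon .
\end{equation}
In particular $K\ge B$. The number $p$ of signs in Lemma \ref{core} is at most $2K+10s=O(P^{1/3})$. So $3^jp=O(P^{0.87})$, and Lemma \ref{purify} applies when $C$ is large. Let $X,v,\pi$ be its source, vector and scale.

Replace the $p$ blocks of order $j$ in $X$ by blocks of fair signs. This gives a source $X^\circ$ as in Lemma \ref{core}, where $Z$ consists of the block of order $j-2$ and the zero coordinates. We have $d_j\le(3\theta)^4/2$, and $X,X^\circ$ can be coupled to differ with probability at most $pd_j$. Hence
\[
\|F_X-F_{X^\circ}\|_\infty\le81P\theta^4
\]
everywhere.

Now blank the block of order $j-2$ in $X'$, and call the result $X^*$. Let $v_3$ equal $1-\theta$ on this block and zero elsewhere. For $\|a\|_\infty\le2$, put $b=v_3+\theta a$. Since $2P\theta<1/2$, we have $\|b\|_1<2r$, and Lemma \ref{tie} gives $F_{X'}(b)=v_3+\theta F_{X^*}(a)$. Moreover,
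\[
\Big\|m^\circ+\frac b{2^BM}\Big\|_1\le r\Big(2+\frac{2^{B+1}+4}{M}\Big)<3r,
\]
so this point lies within the radius of Lemma \ref{purify}. Define
\[
m^*=v+\pi\Big(m^\circ+\frac{v_3}{2^BM}\Big),\qquad
\Lambda=\frac{\pi\theta}{2^BM},\qquad \rho=\Lambda\epsilon .
\]
Combining Lemmas \ref{purify} and \ref{core}, we obtain for $\|a\|_\infty\le2$
\begin{equation}\label{conj}
\|F(m^*+\Lambda a)-m^*-\Lambda F_{X^*}(a)\|_\infty
\le\pi(81P+3\cdot4^B)\theta^4\le\rho .
\end{equation}
The last inequality uses $\Lambda\ge\pi\theta^32^{-B-1}$ and \eqref{small}.

\begin{proof}[Proof of Theorem \ref{main} for $d>0$]
Set $\Theta(u)=m^*+\Lambda\,\widehat{\iota u}$. Parts (i) and (iii) are immediate. The bound $\rho\ge2^{-CP}$ follows from $\pi\ge d^P$. For rational $d$, all quantities are explicit sums and products of polynomially many rationals of polynomial length.

By \eqref{mask} and Lemma \ref{core}, we have $\E[X^*\mid Y]=\widehat{\iota Y}$ and $\widehat{\iota u}\cdot X^*=5r\,u\cdot Y$. Since $6P\epsilon<2^{-\kappa}$,
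\begin{equation}\label{agree}
\|a-\widehat{\iota u}\|_\infty\le6\epsilon
\ \Longrightarrow\
\sgn(a\cdot X^*)=\sgn(u\cdot Y)\ \text{ on }\{|u\cdot Y|\ge2^{-\kappa}\}.
\end{equation}
For $\kappa$-regular $u$ and such $a$, it follows that $F_{X^*}(a)=\widehat{\iota F_Y(u)}$. Then \eqref{conj} gives (ii).

For (iv), let $m=m^*+\Lambda a\in\mathcal B$ be a fixed point. Put $\sigma^*=\sgn(a\cdot X^*)$ and $u=\E[Y\sigma^*]$. By \eqref{conj},
\[
\|a-\E[X^*\sigma^*]\|_\infty\le\epsilon .
\]
Outside the output wires, the box forces each coordinate of $a$ to have modulus at most $2\epsilon$. Every hidden wire $\zeta_h$ therefore has $|\E[\zeta_h\sigma^*]|\le3\epsilon$. By \eqref{out}, $a$ is within $\epsilon$ of $u_\mu$ on the output wires $\zeta'$, and within $\epsilon+9\epsilon/2$ of $-u_\mu/2$ on the output wires $\zeta''$. Thus $\|a-\widehat{\iota u}\|_\infty\le6\epsilon$, and \eqref{agree} gives (iv) with $\sigma(Y)=\E[\sigma^*\mid Y]$.
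\end{proof}

\subsection{The copy for $d=0$}

Here Lemma \ref{core} applies directly, with $r=1$. However, there is no block to blank, so we must shrink the target until it fits within the radius $2$.

Let $Q$ be the least power of two with $Q\ge24n$. Define $V\in\{\pm1\}^{4Q}$, independent of $Y$, as two strings of length $2Q$. Their sums are $(2-2Q,2)$ with probability $Q^{-1}-Q^{-3}$, and $(2,0)$ otherwise. Each string is a uniform cyclic shift of a fixed string with the required sum. The mean $\bar V=\E V$ equals $Q^{-3}$ on the first string and $Q^{-2}-Q^{-4}$ on the second. Hence
\[
\|\bar V\|_1\le4/Q,\qquad \bar V\cdot V\in\{2Q^{-3},\,2Q^{-3}-2Q^{-4}\},
\]
and in particular $\bar V\cdot V\ge Q^{-3}$. The target $Y\otimes V$ has size $O(s^2)$ and satisfies
\[
F_{Y\otimes V}(u\otimes\bar V)=F_Y(u)\otimes\bar V .
\]

\begin{proof}[Proof of Theorem \ref{main} for $d=0$]
Apply Lemmas \ref{circuit} and \ref{core} to $Y\otimes V$, with $K=\lfloor P/4\rfloor$ and the unused patterns as $Z$. Since $B=O(s^2)$, a large $C$ leaves room for all the wires and gives $3\cdot8^B/M\le\epsilon Q^{-3}$, where again $\epsilon=2^{-\kappa}/(8P)$. Put
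\[
\lambda=\frac1{2^BM},\qquad \Theta(u)=m^\circ+\lambda\,\widehat{\iota(u\otimes\bar V)},\qquad
\Lambda=\lambda Q^{-3},\qquad\rho=\Lambda\epsilon .
\]
Part (i), the bound on $\rho$ and computability are clear.

In (ii), write $m=m^\circ+\lambda b$. Then $b$ is within $3P\epsilon Q^{-3}<2^{-\kappa}Q^{-3}$ of $\widehat{\iota(u\otimes\bar V)}$ in the $\ell^1$ norm. The latter vector has $\ell^1$ norm at most $24n/Q\le1$, so $\|b\|_1<2$. Its field on $X'$ has modulus at least $5\cdot2^{-\kappa}Q^{-3}$, so $b$ produces the same signs. By \eqref{mask}, $m^\circ+\lambda F_{X'}(b)=\Theta(F_Y(u))$. The error in Lemma \ref{core} is at most $\rho$, which proves (ii).
\end{proof}

\section{Stability analysis and lower bounds}

\subsection{Fast noise and finite size}

\begin{corollary}\label{robust}
In the setting of Theorem \ref{main}, let $u(t)$ be an orbit of $F_Y$ made of $\kappa$-regular points.
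\begin{itemize}
\item[(a)] For $0\le T\le\rho^2$, the orbit of $\Phi_T$ started at $\Theta(u(0))$ satisfies $\|m(t)-\Theta(u(t))\|_\infty\le2\rho$ for all $t$.
\item[(b)] For the same $T$, every $\kappa$-regular fixed point $u$ of $F_Y$ gives a stable solution $m$ with $\|m-\Theta(u)\|_\infty\le2\rho$.
\item[(c)] If $N\ge12^P\rho^{-2}$, then with probability at least $1-2^{-P}$ over the patterns, the noiseless network of $N$ neurons with cue $\Theta(u(0))$ satisfies the bound in (a) at all times, however zero fields are resolved.
\end{itemize}
\end{corollary}

\begin{proof}
Let $u$ be $\kappa$-regular, $\|m-\Theta(u)\|_\infty\le2\rho$ and $h=m\cdot\xi$. Suppose that $\sigma\in[-1,1]$ equals $\sgn h$ whenever $|h|\ge\rho$. Then
\begin{equation}\label{sandwich}
\xi^\mu\sgn(h-\rho\xi^\mu)\le\xi^\mu\sigma\le\xi^\mu\sgn(h+\rho\xi^\mu).
\end{equation}
The means of the outer terms are values of the $\mu$-th coordinate of $F$ at points within $3\rho$ of $\Theta(u)$. So $\E[\xi\sigma]$ is within $\rho$ of $\Theta(F_Y(u))$.

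For $0<T\le\rho^2$, the function $\tanh(h/T)$ differs from such a $\sigma$ by at most $2e^{-2/\rho}\le\rho/2$. Thus $\Phi_T(m)$ is within $3\rho/2$ of $\Theta(F_Y(u))$, and (a) follows by induction.

In (b), $\Phi_T$ maps the closed cube of radius $2\rho$ around $\Theta(u)$ into its interior. By \eqref{descent}, a minimizer of $f_T$ on this cube is a fixed point. It therefore lies in the interior and is a local minimum.

In (c), the field at site $i$ differs from $m\cdot\xi_i$ by at most $P/N<\rho$, so \eqref{sandwich} holds at every site. The $\ell^1$ distance between the empirical law of the $\xi_i$ and the law of $\xi$ has mean at most $(3^P/N)^{1/2}$. By Markov's inequality it is at most $\rho$ with probability at least $1-2^{-P}$. On that event the same induction applies.
\end{proof}

The condition in (c) holds when $P$ is at most a small multiple of $\log N$. This is the logarithmic scaling considered in \cite{ABGI}.

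\subsection{Targets with prescribed couplings}

Take a graph with signed adjacency matrix $A_{ij}\in\{0,\pm1\}$, and a positive integer $D$ at least its number of edges. Give its nodes positive integer \emph{masses} $\nu_i$ whose sum $S$ is a power of two.

Assign to the nodes distinct rows of a Sylvester--Hadamard matrix of the least possible order $n_0$, and concatenate $D$ copies of these rows. Devote one copy to each edge $ij$, and in that copy replace the row of $j$ by $A_{ij}$ times the row of $i$. The resulting sign vectors satisfy
\[
y_i\cdot y_j=n_0(D\delta_{ij}+A_{ij}).
\]
Let $Y$ equal each of $\pm y_i$ with probability $\nu_i/(2S)$. To sample $i$, compare $\log_2S$ fair bits with the partial sums of the masses. So $Y$ is a target of size polynomial in $n_0$, $D$ and $\log S$.

For $u=S^{-1}\sum_i\nu_i\sigma_iy_i$ we have
\begin{equation}\label{net}
u\cdot y_i=\frac{n_0}{S}h_i,\qquad h_i=D\nu_i\sigma_i+\sum_jA_{ij}\nu_j\sigma_j .
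\end{equation}
Hence $F_Y$ acts as the synchronous update $\sigma_i\mapsto\sgn h_i$. If all $\sigma_i=\pm1$, no $h_i$ vanishes and $2^\kappa\ge S$, then $u$ is $\kappa$-regular.

\subsection{Locating a stable state}

\begin{proof}[Proof of Theorem \ref{np}]
We reduce from Partition \cite{Karp}: given positive integers $a_1,\dots,a_k$, decide whether $\sum_ia_i\sigma_i=0$ for some signs $\sigma_i$.

Take a star with positive edges and $D=k+1$. Its center $*$ has mass $1$, and its leaves $1,\dots,k$ have masses $a_i$. One more leaf $0$ has mass $\nu_0$, the least integer $\nu_0\ge\sum_ia_i+D+3$ that makes $S$ a power of two. Every $y_i$ has first coordinate $1$, so
\[
Su_1=\nu_0\sigma_0+\sigma_*+\sum_ia_i\sigma_i .
\]
Apply Theorem \ref{main} with $\kappa=\lceil\log_2(4DS)\rceil$ and the least admissible $P$. In the box $\mathcal B$, restrict the coordinate that reads $u_1$ to within $2\rho$ of its value at $u_1=(\nu_0+1)/S$. This box is computed in polynomial time.

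Suppose that a partition exists, and add $\sigma_0=\sigma_*=1$. Then every $h_i$ is a nonzero integer of sign $\sigma_i$. By Corollary \ref{robust}(b), the box contains a stable solution.

Conversely, suppose that the box contains any solution. Apply Theorem \ref{main}(iv), and put $\sigma_i=(\sigma(y_i)-\sigma(-y_i))/2$. These numbers lie in $[-1,1]$ and satisfy \eqref{net}, with $\sigma_i=\sgn h_i$ whenever $|h_i|\ge1/(4D)$. Moreover,
\begin{equation}\label{read}
|Su_1-\nu_0-1|\le\frac{8\rho S}{\Lambda}\le\frac1{4D}.
\end{equation}
This gives $\nu_0\sigma_0\ge\nu_0-\sum_ia_i-1\ge2$. So $h_0\ge1$ and $\sigma_0=1$, and then $h_*\ge1$ and $\sigma_*=1$.

Now $h_i=Da_i\sigma_i+1$ for $1\le i\le k$. Thus either $\sigma_i=\pm1$ or $|a_i\sigma_i+1/D|<1/(4D^2)$. Let $k'$ be the number of indices with $\sigma_i\ne\pm1$. By \eqref{read}, $k'/D$ is within $1/(2D)$ of an integer. Since $k'<D$, we get $k'=0$. Then \eqref{read} forces $\sum_ia_i\sigma_i=0$.
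\end{proof}

\subsection{Predicting the retrieved state}

We follow the principle of \cite{Orp,SO}, in which a strongly coupled counter drives a weakly coupled computation. The large self-coupling in \eqref{net} prevents a direct use of those networks, so we give a full construction.

\paragraph{Set--reset systems.}
Consider bits $z_1,z_2,\dots$ updated simultaneously by
\begin{equation}\label{sr}
z_i\mapsto E_i(z_1,\dots,z_{i-1})\wedge\big(z_i\vee W_i(z)\big),
\end{equation}
where $E_i$ and $W_i$ are Boolean circuits. Any condition may set a bit, but only earlier bits may clear it. We show that such a system, of size polynomial in $\ell$ and in the size of a circuit $\Psi$, can iterate $\Psi$ exactly $2^{\ell-1}$ times.

The first bits form a clock of pairs $(a_1,b_1),\dots,(a_\ell,b_\ell)$, initially zero. For both bits of pair $k$, the condition $E$ says that no earlier pair equals $(1,0)$. For $a_k$, the condition $W$ says that all later pairs equal $(1,1)$. For $b_k$, it says that $a_k=1$.

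Suppose that every pair is $(0,0)$ or $(1,1)$. In one step, the last pair equal to $(0,0)$ becomes $(1,0)$. In the next step it becomes $(1,1)$ and all later pairs are cleared. The clock is thus a binary counter that advances every two steps, and it stops at time $2^{\ell+1}-2$. Up to that time,
\[
\varphi=2b_\ell+\one\{\text{some pair equals }(1,0)\}
\]
is the time modulo $4$. Afterwards $\varphi=2$.

After the clock come two registers $\Gamma$ and $\Gamma'$, with initial values $\Gamma_0$ and $0$. We clear $\Gamma'$ when $\varphi=0$, and set in it the bits of $\Psi(\Gamma)$ when $\varphi=1$. We clear $\Gamma$ when $\varphi=2$, and set in it the bits of $\Gamma'$ when $\varphi=3$. These rules have the form \eqref{sr}. The system ends at the fixed point where all clock bits are $1$, $\Gamma=0$ and $\Gamma'=\Psi^{2^{\ell-1}}(\Gamma_0)$.

\paragraph{Gates and latches.}
For each bit $z_i$ introduce a \emph{latch} $x_i$ and a \emph{follower} $f_i$ that copies it. The followers form layer $1$. Compute each $E_i$ and each $W_i$ from the followers by its own layered circuit. Every gate is an AND or an OR of at most two distinct nodes of the previous layer, possibly negated; empty gates provide constants. After padding with copy gates, $E_i$ has its output $e_i$ in layer $L-1$ and $W_i$ has its output in layer $L-2$, for a common $L\ge4$.

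A \emph{relay} $g_i$ computes the OR of $x_i$ and the output of $W_i$. The latch obeys
\[
x_i\mapsto e_i\wedge(x_i\vee f_i\vee g_i).
\]
Every node takes one step to update, so
\[
x_i(t+1)=E_i\big(x(t+1-L)\big)\wedge\Big(x_i(t)\vee x_i(t-1)\vee W_i\big(x(t+1-L)\big)\Big).
\]
Start at time $L-1$, with all nodes set as if $x=z(0)$ had always held. Then $x(t)=z(\lfloor t/L\rfloor)$ by induction. Indeed, at a multiple of $L$ the recursion is exactly \eqref{sr}. During the next $L-1$ steps the values of $E_i$ and $W_i$ are unchanged, and the recursion returns the same bit.

\paragraph{Masses.}
We realize these rules on $0/1$ variables in the form
\begin{equation}\label{thr}
x_v\mapsto\one\Big\{D\nu_vx_v+\sum_{v'}A_{vv'}\nu_{v'}x_{v'}>\vartheta_v\Big\}.
\end{equation}
Join each gate, follower and relay to its inputs, with sign $-1$ for a negated input and $+1$ otherwise. Join $e_i$ to $x_i$ with sign $+1$. Let $D$ be the number of edges plus twice the number of nodes. Order the nodes as
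\[
(\text{gates of }E_1),\,x_1,\,f_1,\,(\text{gates of }E_2),\,x_2,\,f_2,\,\dots,\,(\text{gates of all }W_i),\,(\text{relays}),
\]
with each circuit in order of evaluation. Let the masses decrease along this order by the factor $2D+4$, ending at $1$.

For any node $v$, its own term and those of its lighter neighbors have total modulus at most $(D+1)\nu_v$. If $v$ is not a latch, its heavier neighbors are exactly its inputs, and each has mass at least $(2D+4)\nu_v$. For an AND, take $\vartheta_v$ to be the largest possible contribution of the inputs minus $(D+2)\nu_v$. For an OR, take the smallest possible contribution plus $(D+2)\nu_v$. A latch has only the neighbors $e_i,f_i,g_i$, and the threshold $\nu_{e_i}+1/2$ realizes its rule. In no case can the sum in \eqref{thr} equal the threshold.

In the variables $\sigma_v=2x_v-1$, rule \eqref{thr} reads $\sigma_v\mapsto\sgn(h_v+\beta_v)$, with integer biases $\beta_v$. For each nonzero bias add a node of mass $|\beta_v|$, joined to $v$ with the sign of $\beta_v$. Join all these nodes positively to one master node. Choose the least mass for the master that exceeds all other masses combined and makes $S$ a power of two. Started at $+1$, the new nodes stay at $+1$ and supply the biases.

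There are at most $D$ edges in total, and all masses have polynomially many digits. We have therefore realized \eqref{sr} by an orbit $u(t)$ of a target \eqref{net} of polynomial size. All its points are $\kappa$-regular for $\kappa=\log_2S$.

\begin{proof}[Proof of Theorem \ref{pspace}]
Take a deterministic polynomial-space machine that always halts, in a unique accepting or a unique rejecting configuration. Let $\Psi$ be its transition circuit, fixing these two configurations, and let $\Gamma_0$ be the initial configuration. Choose $\ell$ of polynomial size with $2^{\ell-1}$ at least the running time.

The orbit $u(t)$ built above ends at one of two fixed points, $u^{\rm acc}$ or $u^{\rm rej}$. Both are computable in polynomial time. They are distinct, because a fixed point $u$ determines the states $\sigma_i=\sgn(u\cdot y_i)$. Since they lie in $S^{-1}\mathbb Z^n$, they differ by at least $2^{-\kappa}$ in some coordinate.

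Apply Theorem \ref{main} with the least admissible $P$, and take the cue $\Theta(u(0))$. By (ii), $m(t)$ stays within $\rho$ of $\Theta(u(t))$. By (i), $\Theta(u^{\rm acc})$ and $\Theta(u^{\rm rej})$ differ by at least $8P\rho$ in some coordinate $\mu$. Comparing $m_\mu(\infty)$ with their midpoint decides acceptance. Since $F$ is odd, we may negate the cue if necessary so that acceptance is the larger value. This proves PSPACE-hardness.

For the lower bound in (b), let $\Psi$ be the identity on one bit. The orbit $u(t)$ moves at each of its first $2^\ell$ steps, each time by at least $2^{-\kappa}$ in some coordinate. Hence $m(t)$ moves too. The size of the target and $\kappa$ are bounded by a fixed polynomial in $\ell$, so for all large $P$ we can take $\ell\ge P^c$.

Finally let $d$ be rational, with denominator $b$. After one step, all overlaps lie in $(2b)^{-P}\mathbb Z\cap[-1,1]$ and $-1/2\le f_0\le0$. By \eqref{descent}, at most $(2b)^{2P}$ further steps change the state. Each step can be computed in polynomial space by running through the values of $\xi$. This gives membership in PSPACE and the upper bound in (b).
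\end{proof}

\section{Discussion}

The states described in \cite{ABGI} are given by simple rules, and for $d<1/3$ the parallel state is well inside its range of stability. Theorem \ref{main} shows that, for $0<d<1/3$ and large $P$, any neighborhood of that state contains copies of networks with arbitrary circuit-generated correlations. Further families of stable states can certainly be described. By Theorem \ref{np}, however, no complete catalog can answer interval queries in polynomial time unless $\mathrm P=\mathrm{NP}$. By Theorem \ref{pspace}, no polynomial-time rule assigns every cue to its final state unless $\mathrm P=\mathrm{PSPACE}$.

This hardness does not come from the $3^P$ terms in the definition of $F$. Along the orbits we construct, one step can be computed to accuracy $\rho$ in polynomial time through \eqref{net}. The difficulty lies in the long computation that the network performs.

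The results concern specially designed states, overlaps resolved on the scale $2^{-O(P)}$, and noise that is zero or exponentially small. They say nothing about typical cues or about the phase diagram at noise of order one. The dynamical statements assume synchronous updating.

The range $1/3\le d<1$ remains open. There a blank is at least as likely as either sign, so merging no longer lowers the dilution. We also do not know whether the longest relaxation time is $2^{\Theta(P)}$.

\end{document}
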